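# Moreau–Rockafellar Type Theorems and Good Filters of Conull Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(T,\Sigma,\mu)$ be a complete finite measure space, and let $F(x)=\int_T f_t(x)\,d\mu(t)$ be an integral functional on a real Banach space $X$. We study the inclusion

$$(*)\qquad \partial^{\uparrow}F(z)\subseteq\int_T\partial^{\uparrow}f_t(z)\,d\mu(t)+D^{\circ}.$$

Here each $f_t$ is continuous at $z$, the generalized directional derivatives are measurable in $t$, and $D\neq\emptyset$ is the cone of directions in which the integrand is locally pseudo Lipschitzian. In the Lipschitz case $D^\circ=\{0\}$. Such inclusions are classically proved when $T$ is countable or $X$ is separable. We show that, over a given measure space, $(*)$ holds in all Banach spaces of density at most $\lambda$ if and only if the filter of conull sets is $\lambda^+$-good in the sense of Keisler. For Lebesgue measure on $[0,1]$, the least density $\gamma$ at which $(*)$ can fail satisfies

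$$\operatorname{add}(\mathcal N)<\gamma\le\min\{\operatorname{cov}(\mathcal M)^+,\,2^{\operatorname{add}(\mathcal N)}\}.$$

Consistently, $\gamma$ is arbitrarily large while $\operatorname{add}(\mathcal N)=\aleph_1$. The validity of $(*)$ in $\ell^\infty$ over $[0,1]$ is independent of ZFC. If $2^{<\mathfrak c}=\mathfrak c$, it is equivalent to $\operatorname{add}(\mathcal N)=\mathfrak c$.

MSC: 49J52, 28B20, 46B26, 03E17, 03E35

Key words: generalized gradient, integral functional, locally pseudo Lipschitzian, good filter, null ideal.

## 1. Introduction

Throughout, $X$ is a real Banach space and $(T,\Sigma,\mu)$ is a complete measure space with $0<\mu(T)<\infty$. For the functional

$$F(x)=\int_T f_t(x)\,d\mu(t),\tag{1.1}$$

a Moreau–Rockafellar type theorem asserts that

$$\partial^{\uparrow}F(z)\subseteq\int_T\partial^{\uparrow}f_t(z)\,d\mu(t),\tag{1.2}$$

possibly with an additional cone on the right when the integrand is not Lipschitz.

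In 1965, Strassen [13] proved (1.2) for sublinear integrands on a separable space. Ioffe and Levin [8] treated convex integrands in 1972, and Clarke [5] treated Lipschitz integrands in 1981. In 1996, Chen and Lai [4] introduced locally pseudo Lipschitzian integrands. Their Theorem 3.1, like the theorem of Ioffe and Levin, assumes that *$T$ is countable or $X$ is separable*. The two alternatives concern different objects, which suggests that they are extreme cases of one relation between $\mu$ and the size of $X$. We ask what this relation is.

Later work gives sufficient conditions. Correa, Hantoute and Pérez-Aros [6] obtained estimates with a cone term for non-Lipschitz integrands on separable Asplund spaces. Garrido, Pérez-Aros and Vilches [7] replaced separability by Lusin type hypotheses on the integrand. Mordukhovich and Sagara [11] proved the Lipschitz formula on arbitrary spaces in terms of the weak\*-almost selectors of Cascales, Kadets and Rodríguez [3], whose exceptional null sets depend on the direction. These are true selections when $\operatorname{dens}X$ is smaller than the additivity of $\mu$ [11, Proposition 2.7].

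We give a necessary and sufficient condition on the measure space. The formula holds up to density $\lambda$ exactly when the conull sets form a $\lambda^+$-good filter, a notion that Keisler [10] introduced to obtain saturated ultraproducts. The condition can be tested with sublinear integrands on any single space of density $\lambda$ that contains $\ell^1(\lambda)$. It is not determined by the additivity of $\mu$ or by its measure algebra.

Section 2 describes generalized gradients and good filters. Section 3 proves the characterization. In Section 4 we bound the critical density for Lebesgue measure and show that, consistently, it lies far above the additivity.

## 2. Generalized Gradients and Good Filters

Let $B_\delta(v)$ denote an open ball. For a real function $f$ defined near $z$, put

$$f^{\uparrow}(z;v)=\lim_{\varepsilon\downarrow0}\ \limsup_{\substack{(x,r)\to(z,f(z)),\ r\ge f(x)\\ s\downarrow0}}\ \inf_{w\in B_\varepsilon(v)}\frac{f(x+sw)-r}{s},\tag{2.1}$$

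$$\partial^{\uparrow}f(z)=\{\zeta\in X^*\mid\langle\zeta,v\rangle\le f^\uparrow(z;v)\text{ for all }v\in X\}.\tag{2.2}$$

We use three facts from Rockafellar [12].

(R1) The function $f^\uparrow(z;\cdot)$ is lower semicontinuous and sublinear, and $f^\uparrow(z;0)\in\{0,-\infty\}$.

(R2) If $f$ is continuous at $z$ and
$$\limsup_{x\to z,\ w\to v,\ s\downarrow0}\frac{f(x+sw)-f(x)}{s}<+\infty,$$
then this upper limit equals $f^\uparrow(z;v)$.

(R3) If $p$ is continuous and sublinear, then $p^\uparrow(0;\cdot)=p$. Hence $\partial^\uparrow p(0)$ is the subdifferential $\partial p(0)$.

**Definition 2.1.** Let $\lambda$ be an infinite cardinal. We say that $\mu$ has **property $(K_\lambda)$** if, for every family of null sets $N(G)$ indexed by the nonempty finite subsets $G$ of $\lambda$, there are null sets $M(\alpha)$, $\alpha<\lambda$, such that

$$N(G)\subseteq\bigcup_{\alpha\in G}M(\alpha)\qquad\text{for all }G.\tag{2.3}$$

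Let $\gamma(\mu)$ be the least $\lambda$ for which $(K_\lambda)$ fails, or $\infty$ if there is none.

**Remark 2.1.** Property $(K_\lambda)$ passes to smaller cardinals. Replacing $N(G)$ by $\bigcup_{H\subseteq G}N(H)$ and taking complements, we see that it says that every monotone map from the finite subsets of $\lambda$ to the conull filter has a multiplicative refinement. This is Keisler's definition of a $\lambda^+$-good filter [10].

We need two elementary lemmas. The first is a standard form of the Hahn–Banach theorem.

**Lemma 2.1.** *Let $E$ be a real vector space and let $p:E\to\mathbb R\cup\{+\infty\}$ be sublinear with $p(0)=0$. Let $L\ni0$ be a convex cone with $\operatorname{dom}p-L=E$, and let $\ell$ be linear on $\operatorname{span}L$ with $\ell\le p$ on $L$. Then some linear functional $\Lambda$ on $E$ satisfies $\Lambda\le p$ on $E$ and $\Lambda\ge\ell$ on $L$.*

*Proof.* The function $q(u)=\inf_{y\in L}(p(u+y)-\ell(y))$ is sublinear, never equals $+\infty$, and vanishes at $0$. It is therefore real valued. Since $q\le p$ and $q(-y)\le-\ell(y)$ for $y\in L$, any linear $\Lambda\le q$ will do. Q.E.D.

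**Lemma 2.2.** *Let $\kappa$ be an infinite cardinal, and fix injections $e_\beta:\beta\to\kappa$ for $\beta<\kappa^+$. For every $\phi:\kappa^+\to\kappa$ there are $\alpha<\beta$ with $\phi(\alpha)=\phi(\beta)\le e_\beta(\alpha)$.*

*Proof.* Some fibre $A=\phi^{-1}(\xi)$ has cardinality $\kappa^+$. Choose $\beta\in A$ with $|A\cap\beta|=\kappa$. The injection $e_\beta$ cannot map $A\cap\beta$ into $\xi$. Q.E.D.

Write $\operatorname{add}(\mu)$ for the least number of null sets whose union is not null.

**Proposition 2.3.** *Let $T_0$ be the union of all null sets. If $T_0$ is null, then $\gamma(\mu)=\infty$. Otherwise*
$$\operatorname{add}(\mu)<\gamma(\mu)\le\kappa^+,$$
*where $\kappa$ is the least cardinality of a non-null subset of $T_0$.*

*Proof.* In the first case take $M(\alpha)=T_0$. In the second, for $\lambda\le\operatorname{add}(\mu)$ take $M(\alpha)=\bigcup\{N(G)\mid\max G=\alpha\}$. This is a union of fewer than $\operatorname{add}(\mu)$ null sets.

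For the upper bound, let $\{t_\xi\mid\xi<\kappa\}\subseteq T_0$ be non-null. For $\alpha<\beta<\kappa^+$ define the null set $N(\{\alpha,\beta\})=\{t_\xi\mid\xi\le e_\beta(\alpha)\}$. Here and below, the sets $N(G)$ left unspecified are empty. Given null sets $M(\alpha)$, choose $\phi(\alpha)$ with $t_{\phi(\alpha)}\notin M(\alpha)$. The pair supplied by Lemma 2.2 violates (2.3). Q.E.D.

## 3. Integral Functionals on a Banach Space of Given Density

Let the $f_t$ be real functions on a common neighborhood $U$ of $z\in X$.

**Definition 3.1** (cf. [4, Definition 3.1]). The integrand is **locally pseudo Lipschitzian** at $z$ in the direction $v$ if there are $\delta>0$ and $k\in L^1(\mu)$ with

$$\frac{f_t(x+sw)-f_t(x)}{s}\le k(t)\qquad(t\in T,\ x\in B_\delta(z),\ w\in B_\delta(v),\ 0<s<\delta).\tag{3.1}$$

Let $D$ be the set of these directions, and let $D^\circ=\{\nu\in X^*\mid\langle\nu,v\rangle\le0\text{ for all }v\in D\}$.

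The set $D$ is open and stable under multiplication by positive scalars. Splitting an increment into two shows that $D+D\subseteq D$. If the $f_t$ have an integrable Lipschitz constant on $U$, then $D=X$ and $D^\circ=\{0\}$.

**Assumption 3.1.**

(i) Each $f_t$ is continuous at $z$, and $t\mapsto f_t(x)$ is integrable for every $x\in U$.

(ii) The function $t\mapsto f_t^\uparrow(z;v)$ is measurable for every $v\in X$.

(iii) $D\ne\emptyset$.

As in [4], $\int_T\partial^\uparrow f_t(z)\,d\mu(t)$ consists of the $\xi\in X^*$ for which there is a map $t\mapsto\zeta_t\in X^*$ with the following properties. First, $\zeta_t\in\partial^\uparrow f_t(z)$ for almost all $t$. Second, for every $v\in X$, the function $t\mapsto\langle\zeta_t,v\rangle$ is integrable with integral $\langle\xi,v\rangle$.

**Theorem 3.1.** *Let $\lambda$ be an infinite cardinal, and let $X_0$ be a Banach space of density $\lambda$ containing an isomorphic copy of $\ell^1(\lambda)$. The following are equivalent.*

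(a) *The measure $\mu$ has property $(K_\lambda)$.*

(b) *For every Banach space $X$ of density at most $\lambda$ and every integrand satisfying Assumption 3.1,*

$$\partial^{\uparrow}F(z)\subseteq\int_T\partial^{\uparrow}f_t(z)\,d\mu(t)+D^{\circ}.\tag{3.2}$$

(c) *For every family of sublinear functions $p_t:X_0\to\mathbb R$ that have a common Lipschitz constant and are measurable in $t$ at each point,*

$$\partial\Big(\int_Tp_t\,d\mu(t)\Big)(0)\subseteq\int_T\partial p_t(0)\,d\mu(t).$$

**Remark 3.1.** Suppose that $\operatorname{dom}f_t^\uparrow(z;\cdot)\subseteq\overline D$ for all $t$ in a set $S$ of positive measure. Then $D^\circ$ can be deleted from (3.2), because any $\nu\in D^\circ$ is absorbed by adding $1_S\,\nu/\mu(S)$ to the selection. This condition plays the part of Assumption 3.2 in [4].

***Proof of Theorem 3.1.*** By (R3), (b) implies (c).

**(a) implies (b).** Let $\zeta\in\partial^\uparrow F(z)$ and write $p_t=f_t^\uparrow(z;\cdot)$. Fix $v_0\in D$, with $\delta$ and $k$ as in (3.1). By (R2),

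$$p_t\le k(t)\quad\text{on }B_\delta(v_0).\tag{3.3}$$

*Step 1: the integral inequality.* Let $v\in D$. By (2.1), $F^\uparrow(z;v)$ is at most the upper limit of $(F(x+sv)-F(x))/s$ as $x\to z$ and $s\downarrow0$. Realize this upper limit along a sequence. Fatou's lemma, (3.1) and (R2) give

$$\langle\zeta,v\rangle\le\int_Tp_t(v)\,d\mu(t)\qquad(v\in D).\tag{3.4}$$

Thus $p_t(v)$ is integrable for $v\in D$. In particular $p_t(v_0)$ is finite for almost all $t$. A lower semicontinuous convex function with a finite value never equals $-\infty$. So, outside one null set which we ignore, $p_t>-\infty$ everywhere and $p_t(0)=0$.

For any $v\in X$ and small $s>0$ we have $v_0+sv\in D$ and $sp_t(v)\ge p_t(v_0+sv)-p_t(v_0)$. Hence $p_t(v)$ has an integrable minorant.

*Step 2: an operator.* We construct a linear map $A:X\to L^1(\mu)$ such that

$$(Av)(t)\le p_t(v)\ \text{ a.e., for each }v\in X;\qquad\int_TAv\,d\mu\ge\langle\zeta,v\rangle\ \text{ for }v\in D.\tag{3.5}$$

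Let $E$ be the space of $X$-valued simple functions modulo null sets, and put $\Phi(u)=\int_Tp_t(u(t))\,d\mu(t)$. Let $L$ consist of the constant functions with values in $D\cup\{0\}$. For $u\in E$ and large $s$, all values of $u+sv_0$ lie in $D$, so $\operatorname{dom}\Phi-L=E$. By (3.4) and Lemma 2.1, there is a linear $\Lambda\le\Phi$ with $\Lambda\ge\zeta$ on $L$.

Put $\rho_v(S)=\Lambda(1_Sv)$ for $S\in\Sigma$. This set function is finitely additive and vanishes on null sets. For $v\in D$, the set function

$$S\mapsto\int_Sp_t(v)\,d\mu(t)-\rho_v(S)\tag{3.6}$$

is finite and nonnegative, so $\rho_v$ is bounded. Since $X=D-D$, every $\rho_v$ is bounded.

Let $Av$ be the density of the countably additive part $\rho_v^c$ in the Yosida–Hewitt decomposition [14]. The projection $\rho\mapsto\rho^c$ is linear, commutes with restriction to measurable sets, and satisfies $0\le\rho^c\le\rho$ when $\rho\ge0$. Apply it to (3.6), for arbitrary $v$, on each set $\{t\mid p_t(v)\le n\}$. This gives the first half of (3.5). For $v\in D$ it also gives $\rho^c_v(T)\ge\rho_v(T)\ge\langle\zeta,v\rangle$, which is the second half.

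Choose representatives of $A$ on a Hamel basis of $X$ and extend linearly. We obtain linear functionals $\ell_t$ on $X$, possibly discontinuous, such that $t\mapsto\ell_t(v)$ represents $Av$ for each $v$.

*Step 3: finitely many directions.* Define

$$C_t=\{\eta\in\partial^\uparrow f_t(z)\mid\langle\eta,v_0\rangle=\ell_t(v_0)\}.$$

By (3.3), its elements have norm at most $b(t)=|k(t)-\ell_t(v_0)|/\delta$. So $C_t$ is weak\* compact, and $b$ is integrable. For a nonempty finite $G\subseteq X$, let $N(G)$ be the set of $t$ for which no element of $C_t$ agrees with $\ell_t$ on $G$. We claim that $N(G)$ is null.

Let $Y=\operatorname{span}(G\cup\{v_0\})$. By (3.5), for almost every $t$ we have $\ell_t\le p_t$ on a fixed countable dense subset of $Y$. Fix such a $t$. By (3.3), $p_t$ is continuous on $\operatorname{Int}(\operatorname{dom}p_t)$, so $\ell_t\le p_t$ on $Y\cap\operatorname{Int}(\operatorname{dom}p_t)$. If $y\in Y\cap\operatorname{dom}p_t$ and $s>0$, then $y+sv_0$ lies in this set. Hence
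$$\ell_t(y)+s\ell_t(v_0)\le p_t(y)+sp_t(v_0).$$
Letting $s\downarrow0$ shows that $\ell_t\le p_t$ on $Y$.

Since $v_0\in Y\cap\operatorname{Int}(\operatorname{dom}p_t)$, Lemma 2.1 with $L=Y$ extends $\ell_t|_Y$ to a linear functional $\eta\le p_t$ on $X$. It is continuous by (3.3). Thus $\eta\in C_t$, and the claim follows.

*Step 4: the selection.* This step follows the pattern of Keisler's proof of saturation. Let $Q\ni v_0$ be dense in $X$ with $|Q|\le\lambda$. By $(K_\lambda)$ there are null sets $M(x)$, $x\in Q$, with $N(G)\subseteq\bigcup_{x\in G}M(x)$ for all nonempty finite $G\subseteq Q$.

For $t\notin M(v_0)$ put $Q_t=\{x\in Q\mid t\notin M(x)\}$. On each nonempty finite subset of $Q_t$, some element of $C_t$ agrees with $\ell_t$. By compactness, some $\zeta_t\in C_t$ agrees with $\ell_t$ on all of $Q_t$. Put $\zeta_t=0$ for $t\in M(v_0)$.

For each $x\in Q$ we have $\langle\zeta_t,x\rangle=(Ax)(t)$ almost everywhere. Since $\|\zeta_t\|\le b(t)$ and $Q$ is dense, $\langle\zeta_t,v\rangle$ is integrable for every $v\in X$, and its integral defines an element $\xi\in X^*$. By (3.5), $\zeta-\xi\le0$ on $Q\cap D$, which is dense in $D$. Hence $\zeta-\xi\in D^\circ$, and (3.2) is proved.

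**(c) implies (a).** Let null sets $N(G)$ be given. Take $(x_\alpha)_{\alpha<\lambda}$ in $X_0$ equivalent to the unit vector basis of $\ell^1(\lambda)$, and put $R\eta=(\langle\eta,x_\alpha\rangle)_{\alpha<\lambda}$ for $\eta\in X_0^*$. By the Hahn–Banach theorem, $R$ maps some weak\* compact set onto $\{0,1\}^\lambda$. By Zorn's lemma there is a minimal such set $W$.

If $O$ is nonempty and relatively open in $W$, minimality shows that $V=\{0,1\}^\lambda\setminus R(W\setminus O)$ is nonempty and open. Also $W\cap R^{-1}(V)\subseteq O$. Since $V$ contains a finitely supported point $y$,

$$O\ \text{ contains }\ W\cap R^{-1}(y)\ \text{ for some finitely supported }y.\tag{3.7}$$

Define

$$Z_t=\{y\in\{0,1\}^\lambda\mid t\notin N(G)\text{ for every nonempty finite }G\subseteq y^{-1}(1)\},$$

$$p_t(x)=\max\{\langle\eta,x\rangle\mid\eta\in W,\ R\eta\in Z_t\},\qquad p(x)=\max_{\eta\in W}\langle\eta,x\rangle.$$

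Each $Z_t$ is closed and contains $0$. So the $p_t$ are sublinear with a common Lipschitz constant, and $p_t\le p$.

A finitely supported $y$ belongs to $Z_t$ for almost every $t$. Applying (3.7) to the sets $\{\eta\in W\mid\langle\eta,x\rangle>p(x)-1/n\}$, we find that, for each $x$, $p_t(x)=p(x)$ almost everywhere. Thus $p_t(x)$ is measurable and $\int_Tp_t\,d\mu=\mu(T)p$.

Choose $\eta\in W$ with $R\eta\equiv1$. Then $\mu(T)\eta\in\partial(\mu(T)p)(0)$, so by (c) it is the integral of a selection $\zeta_t\in\partial p_t(0)$. Almost everywhere $\langle\zeta_t,x_\alpha\rangle\le p_t(x_\alpha)\le1$, while the integral of $\langle\zeta_t,x_\alpha\rangle$ is $\mu(T)$. Hence

$$M(\alpha)=\{t\mid\zeta_t\notin\partial p_t(0)\ \text{ or }\ \langle\zeta_t,x_\alpha\rangle\ne1\}$$

is null. If $t\notin\bigcup_{\alpha\in G}M(\alpha)$, then $p_t(\sum_{\alpha\in G}x_\alpha)\ge|G|$. So some $y\in Z_t$ equals $1$ on $G$, which means that $t\notin N(G)$. This proves (2.3). Q.E.D.

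Thus $\gamma(\mu)$ is the least density of a Banach space in which (3.2) can fail. In particular, the first classical alternative is optimal.

**Corollary 3.2.** *Suppose that singletons are measurable. Then (3.2) holds under Assumption 3.1 in all Banach spaces if and only if $\mu$ is carried by a countable set.*

*Proof.* The complement of $T_0$ is the countable set of points of positive mass. Apply Proposition 2.3 and Theorem 3.1. Q.E.D.

**Remark 3.2.** In the arXiv version of [11], formula (3.5) identifies the integral of almost selectors with the integral of selections, with no restriction on $X$. Corollary 3.2 shows that a restriction is needed. The inclusion in terms of almost selectors is unaffected.

The next example shows that no upper bound for $\gamma(\mu)$ depends only on the measure algebra and the additivity.

**Example.** Let $\mu$ be arbitrary, let $\lambda$ be uncountable, and let $\Omega$ be the set of countable subsets of $\lambda$. Call $B\subseteq T\times\Omega$ negligible if the section $B^\sigma$ is $\mu$-null for all $\sigma$ in some closed unbounded subset of $\Omega$ (see [9, Chapter 8]). These sets form a $\sigma$-ideal, and $S\times\Omega$ is negligible only when $S$ is null.

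For $S\in\Sigma$ and negligible $B$, put $\tilde\mu((S\times\Omega)\triangle B)=\mu(S)$. This is a complete measure with the same measure algebra as $\mu$. Its additivity is $\aleph_1$, since the negligible sets $T\times\{\sigma\mid\alpha\notin\sigma\}$, $\alpha<\omega_1$, cover $T\times\Omega$.

Let negligible sets $N(G)$ be given. By diagonal intersection, there is a closed unbounded set $\mathcal C$ such that $N(G)^\sigma$ is null whenever $G\subseteq\sigma\in\mathcal C$. Define
$$M(\alpha)^\sigma=\bigcup_{G\subseteq\sigma}N(G)^\sigma\ \text{ if }\alpha\in\sigma\in\mathcal C,\qquad M(\alpha)^\sigma=T\ \text{ otherwise}.$$
These sets are negligible and satisfy (2.3). Hence $\gamma(\tilde\mu)>\lambda$.

## 4. Integral Functionals over the Unit Interval

Let $m$ be Lebesgue measure on $[0,1]$, and put $\gamma=\gamma(m)$ and $\operatorname{add}(\mathcal N)=\operatorname{add}(m)$. As usual, $\operatorname{cov}(\mathcal M)$ is the least number of meager sets covering $[0,1]$, $\operatorname{non}(\mathcal M)$ is the least cardinality of a nonmeager set, and $\mathfrak c=2^{\aleph_0}$.

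**Theorem 4.1.** *We have*

$$\operatorname{add}(\mathcal N)<\gamma\le\min\{\operatorname{cov}(\mathcal M)^+,\,2^{\operatorname{add}(\mathcal N)}\}.\tag{4.1}$$

*If $\operatorname{add}(\mathcal N)<\operatorname{non}(\mathcal M)$, then also $\gamma\le\mathfrak c$.*

Let $\mathbb N=\{1,2,\dots\}$ and $h(n)=2n^32^n$. A **slalom** is a sequence of sets $S(n)\subseteq\mathbb N$ with $|S(n)|\le h(n)$. It **captures** $\varphi\in\mathbb N^{\mathbb N}$ if $\varphi(n)\in S(n)$ for all large $n$. The function $\varphi$ **avoids** $S$ if $\varphi(n)\notin S(n)$ for all large $n$. Two functions are **eventually different** if they agree only finitely often.

We use the following theorems of Bartoszyński and Miller; see [1, Sections 2.3 and 2.4] and [2, Section 5].

(B1) Some family of $\operatorname{add}(\mathcal N)$ functions is not captured by any single slalom.

(B2) $\operatorname{cov}(\mathcal M)$ is the least size of a family such that every function is eventually different from some member.

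(B3) $\operatorname{non}(\mathcal M)$ is the least size of a family such that no function is eventually different from all members.

These have consequences for slaloms. Partition $\mathbb N$ into blocks $J_n$ of size $h(n)$, identify the $n$-th copy of $\mathbb N$ with $\mathbb N^{J_n}$, and put $\hat\varphi(n)=\varphi|_{J_n}$. For a slalom $S$, choose $\psi_S$ that agrees with each element of $S(n)$ at some point of $J_n$. If $\varphi$ is eventually different from $\psi_S$, then $\hat\varphi$ avoids $S$. Therefore:

(B2′) There are $\operatorname{cov}(\mathcal M)$ functions such that every slalom is avoided by one of them.

(B3′) Any family of fewer than $\operatorname{non}(\mathcal M)$ slaloms is avoided by a single function.

The next lemma adapts Bartoszyński's argument with independent open sets [1, Section 2.3]. The additional point is that a union of two null sets is controlled by slaloms attached to the two sets separately.

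**Lemma 4.2.** *One can assign a null set $N_\varphi$ to each $\varphi\in\mathbb N^{\mathbb N}$, and a slalom $S_M$ to each null set $M$, so that*

$$N_\varphi\subseteq M\cup M'\ \Longrightarrow\ \varphi(n)\in S_M(n)\cup S_{M'}(n)\ \text{ for all large }n.\tag{4.2}$$

*Proof.* Let $O_{n,k}$ be the union of the open dyadic intervals of length $2^{-kn}$ on which the binary digits in positions $(k-1)n+1,\dots,kn$ vanish. For fixed $n$ these sets are independent and have measure $2^{-n}$. The set $N_\varphi=\limsup_nO_{n,\varphi(n)}$ is null.

Apply Bessel's inequality to the orthogonal functions $1_{O_{n,k}}-2^{-n}$, $k\in\mathbb N$. For every measurable $E$ we get

$$\sum_k\big|2^nm(E\cap O_{n,k})-m(E)\big|^2\le2^n.\tag{4.3}$$

Enumerate the rational open intervals in $[0,1]$ as $I_1,I_2,\dots$. For each null $M$ choose a compact $K_M$ disjoint from $M$ with $m(K_M)>1/2$. Let $S_M(n)$ consist of those $k$ for which
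$$|2^nm(E\cap O_{n,k})-m(E)|>1/n$$
for at least one of the $2n$ sets $E=I_i$ or $E=I_i\cap K_M$, $i\le n$. By (4.3), $S_M$ is a slalom.

Suppose that $N_\varphi\subseteq M\cup M'$. Put $K=K_M$ and $K'=K_{M'}$, and let $L\ne\emptyset$ be the support of the restriction of $m$ to $K\cap K'$. Since $L$ misses $N_\varphi$, it is covered by the closed sets $L\setminus\bigcup_{n\ge j}O_{n,\varphi(n)}$, $j\in\mathbb N$. By Baire's theorem, there are $j$ and an open interval $J$ such that $L\cap J$ is nonempty and misses $O_{n,\varphi(n)}$ for all $n\ge j$.

As $m(L\cap J)>0$, the density theorem gives an interval $I=I_i\subseteq J$ with $m(L\cap I)>\frac34m(I)$. Let $n\ge\max(i,j)$ and $O=O_{n,\varphi(n)}$. The set $K\cap K'\cap I\cap O$ is null, so

$$m(K\cap I\cap O)+m(K'\cap I\cap O)\le m(I\cap O).$$

If $\varphi(n)\notin S_M(n)\cup S_{M'}(n)$, multiplication by $2^n$ yields

$$\tfrac32m(I)<m(K\cap I)+m(K'\cap I)\le m(I)+3/n.$$

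This is impossible for large $n$. Q.E.D.

***Proof of Theorem 4.1.*** The lower bound is in Proposition 2.3.

*Case 1: the bound $\operatorname{cov}(\mathcal M)^+$.* Let $\kappa=\operatorname{cov}(\mathcal M)$, and let $(\varphi_\xi)_{\xi<\kappa}$ be as in (B2′). By the minimality in (B2), for each $\tau<\kappa$ there is $\psi_\tau$ that agrees infinitely often with every $\varphi_\xi$, $\xi\le\tau$. For $\alpha<\beta<\kappa^+$ put
$$N(\{\alpha,\beta\})=N_{\psi_\tau},\qquad\tau=e_\beta(\alpha).$$

Suppose that null sets $M(\alpha)$ satisfy (2.3). Choose $\phi(\alpha)$ so that $\varphi_{\phi(\alpha)}$ avoids $S_{M(\alpha)}$. Lemma 2.2 gives $\alpha<\beta$ with $\xi=\phi(\alpha)=\phi(\beta)\le\tau=e_\beta(\alpha)$. For infinitely many $n$ we then have
$$\psi_\tau(n)=\varphi_\xi(n)\notin S_{M(\alpha)}(n)\cup S_{M(\beta)}(n).$$
This contradicts (4.2). Hence $\gamma\le\kappa^+$.

*Case 2: the other two bounds.* Let $\kappa=\operatorname{add}(\mathcal N)$, and let $(\varphi_\alpha)_{\alpha<\kappa}$ be as in (B1). Consider a set $\mathcal U\subseteq(\mathbb N^{\mathbb N})^\kappa$ with the following property: for any slaloms $S_\alpha$, $\alpha<\kappa$, some $u\in\mathcal U$ has $u_\alpha$ avoiding $S_\alpha$ for every $\alpha$. The whole product has this property and has cardinality $2^\kappa$. If $\kappa<\operatorname{non}(\mathcal M)$, then by (B3′) the $\mathfrak c$ constant families have it too. So it suffices to show that (2.3) can fail on the index set $\kappa\sqcup\mathcal U$.

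Identify $\mathbb N$ with $\mathbb N\times\mathbb N$, and put $N(\{\alpha,u\})=N_{(\varphi_\alpha,u_\alpha)}$. Suppose that (2.3) holds. Choose $u\in\mathcal U$ such that each $u_\alpha$ avoids the projection of $S_{M(\alpha)}$ on the second coordinate. Then $(\varphi_\alpha,u_\alpha)$ avoids $S_{M(\alpha)}$, so by (4.2) it is captured by $S_{M(u)}$. The projection of $S_{M(u)}$ on the first coordinate therefore captures every $\varphi_\alpha$, contrary to (B1). Q.E.D.

By (4.1), $\gamma=\operatorname{add}(\mathcal N)^+$ whenever $\operatorname{add}(\mathcal N)=\operatorname{cov}(\mathcal M)$. The next theorem shows that $\gamma$ can be much larger than $\operatorname{add}(\mathcal N)^+$, and that it can then equal the bound $2^{\operatorname{add}(\mathcal N)}$. For the forcing background see [9, Chapter 16].

**Theorem 4.3.** *Assume GCH, and let $\theta>\aleph_1$ be regular. There is a ccc forcing extension in which*
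$$\operatorname{add}(\mathcal N)=\aleph_1\qquad\text{and}\qquad\gamma=\mathfrak c=2^{\aleph_1}=\theta.$$

*Proof. Step 1: a countable coding.* Let $\mathcal W$ be the countable family of finite unions of rational open intervals, intersected with $[0,1]$. Every null set lies in some $\limsup_nW_n$ with $W_n\in\mathcal W$ and $m(W_n)\le4^{-n}$. Indeed, cover it infinitely often by rational intervals of total length at most $1/4$, and group these into consecutive finite blocks.

A *problem of size $\lambda$* is a family $W_n^G\in\mathcal W$ with $m(W_n^G)\le4^{-n}$, where $G$ runs over the nonempty finite subsets of $\lambda$. A *solution* is a family $V_n^\alpha\in\mathcal W$ with $m(V_n^\alpha)\le2^{-n}$ such that, for each $G$,

$$W_n^G\subseteq\bigcup_{\alpha\in G}V_n^\alpha\tag{4.4}$$

for all large $n$. If every problem of size $\lambda$ has a solution, then $(K_\lambda)$ holds, with $M(\alpha)=\limsup_nV_n^\alpha$.

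*Step 2: forcing one solution.* Fix a problem. A condition is a triple $(r,H,(V_n^\alpha)_{\alpha\in H,\,n\le r})$, where $r$ is an integer, $H\subseteq\lambda$, $|H|\le r$, $V_n^\alpha\in\mathcal W$ and $m(V_n^\alpha)\le2^{-n}$. A stronger condition has $r'\ge r$ and $H'\supseteq H$, extends the array, and satisfies (4.4) for all nonempty $G\subseteq H$ and $r<n\le r'$.

For $|H|\le n$, the set $W_n[H]=\bigcup_{\emptyset\ne G\subseteq H}W_n^G$ has measure at most $2^{-n}$. So we can increase $r$ at will by putting $V_n^\alpha=W_n[H]$ on the new levels. We can then add any new index, with empty entries. Hence a generic filter yields a solution.

This forcing has *precaliber $\aleph_1$*: among any $\aleph_1$ conditions there are uncountably many of which any finite number have a common extension. To see this, thin out so that $r$ is constant, the sets $H_i$ form a $\Delta$-system with root $R$, and the arrays agree on $R$. Given finitely many of these conditions, let $H=\bigcup H_i$ and $r'=\max(r,|H|)$. For $r<n\le r'$ put
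$$V_n^\alpha=W_n[R]\quad(\alpha\in R),\qquad V_n^\alpha=W_n[H_i]\quad(\alpha\in H_i\setminus R).$$
A nonempty $G\subseteq H_i$ either lies in $R$ or meets $H_i\setminus R$. In both cases (4.4) holds, so we have a common extension.

*Step 3: the iteration.* Iterate these forcings with finite supports for $\theta$ stages. Since $\theta^{<\theta}=\theta$, the usual bookkeeping treats every problem of size less than $\theta$.

Finite support iterations preserve precaliber $\aleph_1$. We recall the standard argument. At a limit stage, apply the $\Delta$-system lemma to the supports. At a successor stage, let $(p_i,\dot q_i)$, $i<\omega_1$, be given. By ccc, some $p$ forces that uncountably many $p_i$ belong to the generic filter. It therefore forces that the $\dot q_i$ are centered on an uncountable set $\dot B$ of such indices. For uncountably many $i$ choose $p_i'\le p,p_i$ forcing $i\in\dot B$, and thin out the $p_i'$ to a centered family.

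The iteration is thus ccc, and it has a dense subset of size $\theta$. Every problem of size less than $\theta$ in the final model appears at an intermediate stage and is solved later. So $\gamma\ge\theta$. Counting names gives $2^{\aleph_1}\le\theta$, and the Cohen reals added at limit stages give $\mathfrak c\ge\theta$.

*Step 4: the additivity.* In the ground model enumerate $[0,1]=\{t_\xi\mid\xi<\omega_1\}$. Choose compact sets $K_\xi\subseteq[0,1]$ of measure greater than $1/2$ that miss $\{t_\tau\mid\tau\le\xi\}$. By compactness, no uncountable subfamily has the finite intersection property.

In the extension, no point lies in uncountably many of the reinterpreted sets $K_\xi$. Otherwise there are a name $\dot t$ and, for uncountably many $\xi$, conditions $p_\xi$ forcing $\dot t\in K_\xi$. Pass to an uncountable centered subfamily of the $p_\xi$. The corresponding $K_\xi$ then have the finite intersection property in the ground model, because emptiness of a compact set is absolute. This is a contradiction.

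Work in the extension. For $\tau<\omega_1$, let $E_\tau$ be a countable union of sets $K_\xi$, $\xi\ge\tau$, of the largest possible measure. The $E_\tau$ decrease modulo null sets, so their measures are constant from some $\tau_0$ on. Also $\bigcap_{\tau\ge\tau_0}E_\tau=\emptyset$. Hence $E_{\tau_0}$, which has measure greater than $1/2$, is the union of the $\aleph_1$ null sets $E_{\tau_0}\setminus E_\tau$, $\tau\ge\tau_0$. Thus $\operatorname{add}(\mathcal N)=\aleph_1$, and (4.1) gives $\gamma\le2^{\aleph_1}=\theta$. Q.E.D.

We finish with the classical nonseparable spaces.

**Corollary 4.4.** *Let $X$ be $\ell^\infty$, $L^\infty[0,1]$ or $C[0,1]^*$. Let* (MR) *be the statement that (3.2) holds in $X$ over $([0,1],m)$ for every integrand satisfying Assumption 3.1.*

(i) *If $\operatorname{add}(\mathcal N)=\mathfrak c$, then* (MR) *holds.*

(ii) (MR) *implies that $\operatorname{cov}(\mathcal M)=\mathfrak c<2^{\operatorname{add}(\mathcal N)}$ and $\operatorname{add}(\mathcal N)=\operatorname{non}(\mathcal M)$.*

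(iii) *If $2^{<\mathfrak c}=\mathfrak c$ or $\operatorname{non}(\mathcal M)=\mathfrak c$, then* (MR) *is equivalent to $\operatorname{add}(\mathcal N)=\mathfrak c$.*

(iv) (MR) *is independent of ZFC, provided that ZFC is consistent.*

*The same statements hold if only uniformly Lipschitz sublinear integrands are admitted.*

*Proof.* Each of these spaces has density $\mathfrak c$ and contains $\ell^1(\mathfrak c)$. For the first two, use an independent family of $\mathfrak c$ subsets of $\mathbb N$; for the third, use the Dirac measures. By Theorem 3.1, both versions of (MR) are equivalent to $\mathfrak c<\gamma$. Theorem 4.1 gives (i) and (ii), and these imply (iii). Finally, (MR) holds under the continuum hypothesis and fails in the model of Theorem 4.3. Q.E.D.

**Remark 4.1.** We do not know whether the additional hypothesis in (iii) can be removed. By (ii), the only remaining case is
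$$\operatorname{add}(\mathcal N)=\operatorname{non}(\mathcal M)<\operatorname{cov}(\mathcal M)=\mathfrak c<2^{\operatorname{add}(\mathcal N)}.$$
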